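# On the Slack Factor of Score-Based Tests with respect to the Hellinger Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of identifying which of $M$ models is closest, in Hellinger distance, to the distribution that generated the data. Tests that compare models in pairs solve it with a constant slack factor. We ask what is possible when each model receives its own score and the highest score wins, as in maximum likelihood. The score may be any randomized function of the model and the data. Let $\delta$ be the allowed error probability, and let $\alpha\le\delta$ be the allowed error probability when one of the models is exactly correct. Our main result is that the optimal slack factor is of order $M/(\alpha\delta)$, up to a factor $\log(1/\delta)$. The lower bound holds for every sample size, and the upper bound uses the same order of samples as maximum likelihood. It follows that no estimator which maximizes a criterion chosen independently of the model class satisfies a constant-factor oracle inequality for the Hellinger risk, even for two models.

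## I. Introduction

Suppose we observe i.i.d. samples $X_1,\dots,X_m$ from a distribution $p$ that is known to be one of $p_0,\dots,p_{M-1}$. The classical way to identify it is to compute the log-likelihood $\sum_s\log q(X_s)$ of each model $q$ and choose the largest. This test looks at one model at a time. For that reason it turns estimation into optimization, and it lets us put models on a common leaderboard.

### A. Robust Hypothesis Testing

When none of the models is exact, we would like to find the closest one. Modak, Balakrishnan and Suresh [1] study this problem for two models with a slack factor $\gamma$. The hypotheses are
$$H_0:\ \gamma H^2(p,p_0)\le H^2(p,p_1),\qquad H_1:\ \gamma H^2(p,p_1)\le H^2(p,p_0).$$
They prove that every test needs $\gamma\ge 2+\sqrt2$. Baraud's test [2] works with $\gamma=3+2\sqrt2$, and Suresh [3] gives another test with constant slack. Running such a test on all pairs handles any number of models, at any error probability, with the same slack.

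Maximum likelihood is not robust for any $\gamma$ [1, Section III]. The robust tests replace the log-likelihood ratio by a bounded function of $p_0/p_1$, which does not split into a term for $p_0$ and a term for $p_1$. The estimators of Le Cam [4] and Birgé [5] and the $\rho$-estimators of Baraud, Birgé and Sart [6] are also built from pairwise comparisons.

### B. Tests that score each model

Could a better substitute for the likelihood make pairwise comparisons unnecessary? Trimmed and smoothed likelihoods, medians of block likelihoods, proper scoring rules and distances to the empirical measure are all candidates. Each assigns a *score* to a model without reference to its competitors.

Negative results are known for particular families. Devroye and Lugosi [7] show that likelihood and $L_2$ selection fail for total variation. Aiyer, Mansour, Moran and Shao [8] define general score functions for evaluating generative models, and show that perplexity cannot evaluate total variation. Rohatgi et al. [9] show that, in Hellinger distance, objectives that are sums of token-wise losses lose a factor proportional to the sequence length. Here we optimize over all scores.

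### C. Our work

Let $\gamma^*(M,\alpha,\delta)$ be the smallest slack with which a score identifies the closest of $M$ models with error at most $\delta$, and with error at most $\alpha$ when that model equals $p$. For all $M\ge2$ and $0<\alpha\le\delta\le1/8$, we prove that
$$\frac{c\,M}{\alpha\,\delta\,\log(1/\delta)}\ \le\ \gamma^*(M,\alpha,\delta)\ \le\ \frac{1536\,M}{\alpha\,\delta},\tag{1}$$
where $c>0$ is an absolute constant. For pairwise tests the corresponding quantity is at most $3+2\sqrt2$. The bounds (1) have three consequences.

1. At a fixed error probability, the best score has slack $\Theta(M)$.
2. A robust score must misrank the *true* distribution with a probability that does not vanish as the sample grows.
3. For two models and $\alpha=\delta$, the slack is $\delta^{-2}$ up to a logarithm. Since this is much larger than $\delta^{-1}$, no score satisfies a constant-factor oracle inequality in expectation.

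### D. Notation and Convention

Distributions are given by densities on $\mathcal X=[0,1]$. The upper bound holds on any domain. The lower bound uses only piecewise constant densities, so it also holds on large finite alphabets.

We write $H^2(p,q)=1-\int\sqrt{pq}$. We use the standard facts that $H$ is a metric, that $H^2\le TV\le\sqrt2H$, and that $1-H^2(p^{\otimes n},q^{\otimes n})=(1-H^2(p,q))^n$. Logarithms are natural unless indicated, $[n]=\{1,\dots,n\}$, and $y_+=\max(y,0)$.

## II. Problem Setup

A *score* with sample size $m$ receives $X^m$ and an independent random seed. It assigns to every density $q$ a value $S(q)$ in a totally ordered set. We assume only that the events $\{S(q)>S(q')\}$ are measurable. The score may use all of $q$, need not be additive or symmetric in the samples, and may break ties at random. The seed is shared by all models.

Only the ranking matters, so the ordered set may depend on the data and the seed. The definition therefore covers every rule for choosing one model from a finite class in which deleting a losing model never changes the winner. Indeed, the pairwise choices of such a rule have no 3-cycle, so they form a total order, and the rule selects its maximum (cf. Arrow [10]).

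Fix $\gamma\ge1$ and a resolution $\epsilon>0$. An *instance* consists of a target $p$ and models $p_0,\dots,p_L$, with $1\le L\le M-1$, such that
$$\gamma H^2(p,p_0)+\epsilon\le H^2(p,p_j)\qquad\text{for all }j\in[L].\tag{2}$$
The score *errs* if $S(p_0)\le S(p_j)$ for some $j\in[L]$. We call it *$(\gamma,\alpha,\delta)$-robust at resolution $\epsilon$* if, with $X^m$ drawn i.i.d. from $p$,

- it errs with probability at most $\delta$ on every instance, and
- it errs with probability at most $\alpha$ on every instance with $p=p_0$.

Let $\gamma^*(M,\alpha,\delta)$ be the infimum of those $\gamma\ge1$ for which such a score exists at every resolution. The score and its sample size may depend on $M,\gamma,\alpha,\delta$ and $\epsilon$. The usual formulation with a single error probability is the case $\alpha=\delta$.

A robust score also gives an estimator that needs no promise. For any $p$ and any class $\mathcal P$ of at most $M$ models, a top scorer $\hat p$ satisfies
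$$H^2(p,\hat p)\le\gamma\min_{q\in\mathcal P}H^2(p,q)+\epsilon$$
with probability at least $1-\delta$. To see this, apply the definition to the closest model together with the models that violate the inequality.

## III. Upper Bound on $\gamma^*$

Maximum likelihood fails because it keeps reading samples after the comparison is settled, and eventually meets an outlier. Wald's sequential test [11] stops in time, but its stopping rule involves both models. We obtain a similar effect by rounding each model's partial log-likelihoods to a randomly shifted grid.

Let $U$ be uniform on $[0,1]$, let $J=\lfloor\log_2m\rfloor$, and let $C>1$. For $0\le i\le J$ put
$$\mathcal L_i(q)=\sum_{s\le2^i}\log q(X_s),\qquad S_i(q)=\Big\lfloor\frac{\mathcal L_i(q)}{C}+U\Big\rfloor,$$
with $\lfloor-\infty\rfloor=-\infty$. The score is the vector
$$S(q)=\big(S_0(q),\dots,S_J(q),\mathcal L_J(q)\big),\tag{3}$$
and vectors are compared lexicographically.

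**Theorem 1.** *Let $0<\alpha\le\delta<1$ and $C=24M/\alpha$. If $\gamma\ge1536M/(\alpha\delta)$ and $m\ge8\epsilon^{-1}\log(24M/\alpha)$, then the score (3) is $(\gamma,\alpha,\delta)$-robust at resolution $\epsilon$.*

*Proof.* Fix an instance. Let $d_j=H^2(p_0,p_j)$ and $d=\min_jd_j$. Since $\gamma\ge4$, the triangle inequality gives $H(p_0,p_j)\ge H(p,p_j)/2$. Hence
$$d\ge\tfrac14\big(\gamma H^2(p,p_0)+\epsilon\big).\tag{4}$$

Let $i_0$ be the least integer with $2^{i_0}d\ge C$. If $i_0\le J$, truncate the score after the coordinate $S_{i_0}$. Otherwise keep all of it. Let $F$ be the event that this truncated score errs. Then $F$ contains the error event of $S$. It depends only on $U$ and the first $n=2^{\min(i_0,J)}\le2C/d$ samples.

We first bound the probability of $F$ when the samples come from $p_0$. Fix $j$ and let $R_i=\exp(\mathcal L_i(p_j)-\mathcal L_i(p_0))$. Given the samples, the event $S_i(p_j)>S_i(p_0)$ has probability at most $(\log R_i)_+/C$. We have
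$$\mathbb E\sqrt{R_i}\le e^{-2^id_j},\qquad \mathbb E(R_i-1)_+\le TV\big(p_0^{\otimes2^i},p_j^{\otimes2^i}\big)\le\sqrt{2^{i+1}d_j}.$$
Since $(\log R)_+\le\min\{\sqrt R,(R-1)_+\}$, it follows that
$$\sum_i\mathbb E(\log R_i)_+\le\sum_{i:\,2^id_j\le1/2}\sqrt{2^{i+1}d_j}+\sum_{i:\,2^id_j>1/2}e^{-2^id_j}\le3.42+1.13<5.$$
Thus $p_j$ exceeds $p_0$ in some rounded coordinate with probability at most $5/C$.

Suppose this does not happen, and yet the truncated score does not put $p_0$ strictly above $p_j$. There are two cases, and in each we apply Markov's inequality to $\sqrt{R_i}$.

- If $i_0\le J$, then $R_{i_0}>e^{-C}$. This has probability at most $e^{C/2}e^{-C}\le1/C$.
- If $i_0>J$, then $R_J\ge1$. This has probability at most $e^{-2^Jd}\le e^{-m\epsilon/8}\le1/C$.

A union bound over $j$ gives $\Pr_{p_0}(F)\le6M/C=\alpha/4$. This settles the case $p=p_0$.

For general $p$, data processing and (4) give
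$$\Big(\sqrt{\Pr\nolimits_p(F)}-\sqrt{\Pr\nolimits_{p_0}(F)}\Big)^2\le2nH^2(p,p_0)\le\frac{16C}{\gamma}\le\frac\delta4.$$
Therefore $\sqrt{\Pr_p(F)}\le(\sqrt\alpha+\sqrt\delta)/2\le\sqrt\delta$. ∎

## IV. Lower Bound on $\gamma^*$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $M\ge2$ and $0<\alpha\le\delta\le1/8$,*
$$\gamma^*(M,\alpha,\delta)\ge\frac{c\,M}{\alpha\,\delta\log(1/\delta)}.$$

A two-point argument cannot prove this, because it would apply to pairwise tests as well. Instead we use the fact that a score ranks all models at once, including those outside the instance. The construction is in the spirit of voting paradoxes [12]. The proof has four steps.

1. We define a directed graph in which every ordering of the vertices reverses many edges (Lemma 1).
2. We attach a random model to each vertex and draw one common sample. Seen from any single edge, the sample appears to come from a distribution much closer to the head than to the tail (Lemma 2).
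3. We nest copies of this construction at $M-1$ scales, so that one true model faces a rival at each scale (Lemma 3).
4. We show that the errors at different scales must add up (Lemma 4).

### A. A graph that is hard to order

Given integers $h,P\ge2$ and $N,r\ge1$, let $G$ have vertex set $V=[h]\times[P]^N$ and two kinds of edges.

- *Exact edges* are $(t+1,x)\to(t,x+\mathbf 1)$, for $t\in[h-1]$ and $x\in[P-1]^N$.
- *Robust edges* are $(t,x)\to(t',x')$, whenever $t'>t$ and $x,x'$ differ in at most $(t'-t)/r$ coordinates.

A total order *reverses* the edge $a\to b$ if it puts $a$ above $b$. We call $G$ *$(K_0,K_1)$-cyclic* if there are distributions $\pi_0$ on exact edges and $\pi_1$ on robust edges such that every total order on $V$ satisfies
$$K_0\,\pi_0(\text{reversed})+K_1\,\pi_1(\text{reversed})\ge1.\tag{5}$$

**Lemma 1.** *Let $r\ge1$.*

*(a) If $N=1$ and $h=P=r+1$, then $G$ is $(r,1)$-cyclic.*

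*(b) If $\ell\ge3$, $h=2^\ell r$, $N=2^{2\ell-3}$ and $P=8hN$, then $G$ is $(4h,\,5\ell2^\ell)$-cyclic.*

*Proof.* (a) The path $(r+1,1)\to(r,2)\to\dots\to(1,r+1)$ has $r$ exact edges. The robust edge $(1,r+1)\to(r+1,1)$ closes it into a cycle, and every order reverses an edge of this cycle.

(b) Fix an order and let $A$ be the upper half of $V$. Let $x,x'$ be independent and uniform in $[P]^N$, and set
$$T(x)=\#\{t:(t,x)\in A\},$$
so that $\mathbb ET=h/2$. We bound $\mathbb E(T(x)-T(x'))^2$ from both sides.

*The exact edges force $T$ to fluctuate.* Let $e_*$ be the fraction of exact edges that are reversed. Let $e_\circ$ be the reversed fraction of the robust edges $(t,x)\to(t',x)$ with $t<t'$. Put $g(t)=\Pr((t,x)\in A)$.

Adding $\mathbf 1$ modulo $P$ preserves the law of $x$, and it wraps around with probability at most $N/P$. So $g(t+1)-g(t)$ is at most $N/P$ plus the reversed fraction of the exact edges from layer $t+1$ to layer $t$. Summing over layers gives
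$$g(t')-g(t)\le he_*+\tfrac18\qquad(t<t').$$
The number of pairs $t<t'$ for which exactly one of $(t,x),(t',x)$ lies in $A$ is $T(h-T)$. For a given pair, this event has probability
$$2\Pr\big((t,x)\in A,\ (t',x)\notin A\big)+g(t')-g(t).$$
Consequently,
$$\mathbb E(T(x)-T(x'))^2=\frac{h^2}2-2\,\mathbb E[T(h-T)]\ge h^2\Big(\frac38-2e_\circ-he_*\Big).\tag{6}$$

*The robust edges force $T$ to concentrate.* We adapt Enflo's induction on the cube [13], replacing the square by Huber's loss
$$\kappa_\rho(y)=y^2-(|y|-\rho)_+^2.$$
We need the following quadrilateral inequality, a case of those studied by Schötz [14]. For all real $y_1,\dots,y_4$ and $\kappa=\kappa_\rho$,
$$\kappa(y_1-y_3)+\kappa(y_2-y_4)\le\kappa(y_1-y_2)+\kappa(y_2-y_3)+\kappa(y_3-y_4)+\kappa(y_4-y_1).\tag{7}$$
To verify it, sort the four numbers and let $f_1,f_2,f_3\ge0$ be the consecutive gaps. The three ways of pairing the numbers have costs
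$$c_1=\kappa(f_1)+\kappa(f_3),\quad c_2=\kappa(f_1+f_2)+\kappa(f_2+f_3),\quad c_3=\kappa(f_2)+\kappa(f_1+f_2+f_3).$$
Clearly $c_1\le c_2$. Since $\kappa''$ equals $2$ on $[0,\rho)$ and vanishes beyond $\rho$,
$$0\le c_3-c_2=\int_0^{f_1}\!\!\int_0^{f_3}\kappa''(f_2+s+s')\,ds'\,ds\le2\min(f_1,\rho)\min(f_3,\rho)\le c_1.$$
So each cost is at most the sum of the other two, which is (7).

For $0\le j\le\log_2N$, split $[N]$ into consecutive blocks of size $2^j$ and let $B$ be a uniformly random block. Let $x^B$ agree with $x'$ on $B$ and with $x$ elsewhere. Define
$$r_j=2^jr,\qquad Y_j=T(x)-T(x^B),\qquad W_j=\mathbb E\,\kappa_{r_j}(Y_j).$$
For $j<\ell$, let $e_j$ be the probability that the robust edge $(t,x)\to(t+r_j,x^B)$ is reversed, where $t$ is uniform in $[h-r_j]$. For $j\ge\ell$, let $e_j=0$. Observe that
$$Y_j\le r_j+\#\{t\le h-r_j:\ (t,x)\in A,\ (t+r_j,x^B)\notin A\}.$$
As $Y_j$ has a symmetric law, this gives $\mathbb E(|Y_j|-r_j)_+\le2he_j$ for every $j$. In particular, $W_0\le r^2+4rhe_0$.

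Split a block $B$ of size $2^{j+1}$ into its halves $B_1,B_2$, and apply (7) to $T(x),T(x^{B_1}),T(x^B),T(x^{B_2})$. The pair $(x^{B_1},x^{B_2})$ has the same law as $(x,x^B)$. Taking expectations therefore gives $W_{j+1}\le2\,\mathbb E\kappa_{2r_j}(Y_j)$. Since $\kappa_{2\rho}(y)\le\kappa_\rho(y)+2\rho(|y|-\rho)_+$, we obtain
$$\frac{W_{j+1}}{2^{j+1}}\le\frac{W_j}{2^j}+4rhe_j.$$
At $j=\log_2N\ge\ell$ we have $x^B=x'$ and $r_j\ge h$, so $\kappa_{r_j}(Y_j)=Y_j^2$. Hence
$$\mathbb E(T(x)-T(x'))^2\le N\Big(r^2+8rh\sum_{j<\ell}e_j\Big)=h^2\Big(\frac18+2^\ell\sum_{j<\ell}e_j\Big).\tag{8}$$

Combining (6) and (8) yields
$$4he_*+8e_\circ+4\cdot2^\ell\sum_{j<\ell}e_j\ge1.$$
The robust edges carry total weight $8+4\ell2^\ell\le5\ell2^\ell$. Normalizing these weights defines $\pi_1$, and (5) follows with $\pi_0$ uniform. ∎

### B. One sample for all edges

The next lemma hides structure in many small bins that the sample never visits twice, as in the lower bounds of [15] and [1]. We write $a=(t,x)$ and $b=(t',x')$.

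**Lemma 2.** *Fix $G$, $m\ge1$ and $\zeta>0$. There are jointly distributed random densities $\bar p$, $q_a$ for $a\in V$, and $p_{ab}$ for robust edges $a\to b$, with the following properties.*

*(a) For all $a,b$, we have $H^2(q_a,q_b)\ge|t'-t|/(18h)$.*

*(b) For every robust edge $a\to b$, we have $H^2(p_{ab},q_b)\le3(t'-t)/(2hrN)$.*

*(c) In each row of the table, the joint law of the visible models and $m$ i.i.d. samples changes by at most $\zeta$ in total variation when the samples are drawn from the substitute instead of $\bar p$.*

| Visible models | Substitute |
|---|---|
| none | uniform density |
| $q_b$ | $q_b$ |
| $q_a,q_b$, where $a\to b$ is exact | $q_b$ |
| $q_a,q_b$, where $a\to b$ is robust | $p_{ab}$ |

*Proof.* Let $\beta=1/(3h)$. We define two measures $\mu,\nu$ on functions $v:V\to\mathbb Z$ by the following atoms, where $s\in[h-1]$ and $i\in[N]$.

| $v(t,x)$ | mass under $\mu$ | mass under $\nu$ |
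|---|---|---|
| $1[t>s]$ | $\beta$ | $2\beta$ |
| $1[t\le s]$ | $\beta$ | $\beta$ |
| $1[x_i\text{ odd}]$ | $\beta/N$ | $0$ |
| $1[x_i\text{ even}]$ | $\beta/N$ | $0$ |
| $x_i$ | $0$ | $3\beta/N$ |

Then $\nu$ is a probability measure, and so is $2^{v(b)}\mu(dv)$ for every $b$. Let $\nu_{ab}$ and $\lambda_{ab}$ be the laws of $w=v(b)-v(a)$ under these two measures, respectively.

For an exact edge, one threshold $s$ is crossed downwards and every $x_i$ increases by one. Thus
$$\nu_{ab}(1)=\beta+3\beta,\quad\nu_{ab}(-1)=2\beta,\qquad\lambda_{ab}(1)=2\beta+2\beta,\quad\lambda_{ab}(-1)=\beta+\beta.$$
The remaining mass is at $0$, so $\nu_{ab}=\lambda_{ab}$.

For a robust edge, each crossed threshold contributes $2\beta$ at $1$ and $\beta$ at $-1$ to both laws. Each uncrossed threshold, and each coordinate with $x_i=x_i'$, contributes equal mass at $0$ to both. Hence
$$TV(\nu_{ab},\lambda_{ab})\le\frac{3\beta}N\cdot\frac{t'-t}r=\frac{t'-t}{hrN}.\tag{9}$$

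We now construct the densities. Let $\sigma>0$ be a small rational, let $\mu'=\mu+\sigma\nu$, and let $n_0$ be a large integer. A *type* is a pair $(v,n)$ with $\mu'(v)>0$ and $n\in[n_0]$. Divide $[0,1]$ into $k$ equal bins. Assign types to the bins uniformly at random, subject to the number of bins of type $(v,n)$ being proportional to $\mu'(v)2^{-n}$. This is possible for arbitrarily large $k$.

Let $q_a$ be the density proportional to $2^{v(a)+n}$ on bins of type $(v,n)$. Let $\bar p$ spread mass $\nu(v)/n_0$ uniformly over the bins of type $(v,n)$. Under each of these densities, $n$ is uniform and independent of $v$. Under $q_a$, the law of $v$ tends to $2^{v(a)}\mu$ as $\sigma\to0$. Therefore
$$H^2(q_a,q_b)\to\frac12\int\big(2^{v(a)/2}-2^{v(b)/2}\big)^2d\mu\ge\frac{(\sqrt2-1)^2}{3h}\,|t'-t|.$$
Since $(\sqrt2-1)^2/3>1/18$, part (a) holds for small $\sigma$.

For a set $I$ of at most two vertices, give each bin the *label* $(v(a)+n)_{a\in I}$. Knowing the models $(q_a)_{a\in I}$ is the same as knowing all the labels. Let $p_I$ be obtained by averaging $\bar p$ over each class of equally labelled bins. In particular, $p_\emptyset$ is uniform.

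For $I=\{a,b\}$, the label is equivalent to $(w,\,n+v(b))$. Under $\bar p$ and under $q_b$, replacing $n+v(b)$ by $n$ changes the law of this pair by $O(1/n_0)$ in total variation. Both $p_I$ and $q_b$ are constant on label classes, so
$$TV(p_I,q_b)\to TV(\nu_{ab},\lambda_{ab})\qquad\text{as }\sigma\to0,\ n_0\to\infty.$$
The limit is zero if $a=b$ or if $a\to b$ is exact. None of these distances depends on $k$ or on the random assignment. Fix $\sigma$ and $n_0$ so that $TV(p_I,q_b)\le\zeta/(2m)$ in these two cases, and so that (b) holds with $p_{ab}=p_{\{a,b\}}$. The latter is possible by (9) and $H^2\le TV$.

For (c), it remains to show that replacing $\bar p$ by $p_I$ costs at most $\zeta/2$. Condition on the labels of all bins. The labels of the samples have the same law under $\bar p$ and $p_I$. In both cases, the law of the sequence of sampled bins is invariant under label-preserving permutations of the bins. So, given the sample labels and given that no bin is sampled twice, both laws are uniform on the same set of sequences. Positions within bins are uniform in both cases.

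The total variation distance is thus at most the sum of the two collision probabilities, which is at most $m^2\|\bar p\|_\infty/k$. Since $\|\bar p\|_\infty$ does not depend on $k$, taking $k$ large completes the proof. ∎

### C. A rival at every scale

Let $L=M-1$. Consider the tree of words over $V$ of length at most $L$. Its leaves form the set $V^L$.

- A *contest* consists of a leaf $z=b_1\cdots b_L$ and $L$ rival leaves. The $j$th rival begins with $b_1\cdots b_{j-1}a_j$, where $a_j\to b_j$ is an exact edge. An order on the leaves *fails* the contest if some rival is above $z$.
- A *robust pair* consists of leaves $z'$ and $z$ beginning with $ua$ and $ub$, respectively, where $u$ is a word and $a\to b$ is a robust edge. An order *reverses* the pair if $z'$ is above $z$.

**Lemma 3.** *Given $G$ and $L$, there is an $\epsilon>0$ with the following property. Suppose $1\le\gamma\le rN/288$ and some score is $(\gamma,\alpha,\delta)$-robust for $L+1$ models at resolution $\epsilon$. Then, for every $\xi>0$, there is a random total order on $V^L$ that fails each contest with probability at most $\alpha+\xi$ and reverses each robust pair with probability at most $\delta+\xi$.*

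*Proof.* Give each internal node $u$ a weight $\eta_u$ proportional to $(4hrN|V|)^{-|u|}$, with total weight one. The internal nodes strictly below $u$ have total weight at most $\eta_u/(2hrN)$. Set
$$\epsilon=\frac{\min_u\eta_u}{72h}.$$

Let $m$ be the sample size of the score. Partition $[0,1]$ into intervals $\mathcal X_u$, one for each internal node. On $\mathcal X_u$ place an independent rescaled copy $(\bar p^u,q_a^u,p_{ab}^u)$ of the construction in Lemma 2. Every distribution below gives mass $\eta_u$ to $\mathcal X_u$. Squared Hellinger distances are therefore $\eta$-weighted sums over the intervals.

Arrange $V$ from left to right by decreasing $t$, breaking ties arbitrarily. The tail of every exact edge is then to the left of its head. If $u$ is not a prefix of the leaf $z$, we say that $u$ is to the left or right of $z$ according to the first letter in which they differ. Define the model $q_z$ by its conditional distribution on each $\mathcal X_u$:
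$$q_z(\,\cdot\mid\mathcal X_u)=\begin{cases}q_a^u&\text{if $z$ begins with $ua$,}\\ \bar p^u&\text{if $u$ is to the left of $z$,}\\ \text{uniform}&\text{if $u$ is to the right of $z$.}\end{cases}$$
Draw $X^m$ from $\sum_u\eta_u\bar p^u$ and order the leaves by $S(q_z)$, breaking ties arbitrarily.

This sample can be generated by drawing $m$ points in each interval and then choosing an interval independently for each observation. The intervals are independent, so Lemma 2(c) can be applied to them one at a time. Choose $\zeta$ so that $\zeta$ times the number of intervals is at most $\xi$.

*Contests.* Only $q_z$ and the models of its rivals are visible. There are three kinds of intervals.

- If $u$ is to the left of $z$, the samples in $\mathcal X_u$ already follow $q_z$.
- If $u$ is to the right of $z$, it is also to the right of every rival. All visible models are uniform on $\mathcal X_u$, and we substitute the uniform density.
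- If $u=b_1\cdots b_{j-1}$, then $z$ and the rivals after the $j$th use $q^u_{b_j}$. The $j$th rival uses $q^u_{a_j}$, and the earlier rivals are uniform. We substitute $q^u_{b_j}$.

After these substitutions the target is exactly $q_z$. By Lemma 2(a), each rival is at squared distance at least $\epsilon$ from $q_z$. Conditionally on the construction, we have an instance with $p=p_0$. So the contest is failed with probability at most $\alpha+\xi$.

*Robust pairs.* Let $z'$ and $z$ begin with $ua$ and $ub$, and put $\Delta=t'-t\ge1$. On $\mathcal X_u$, substitute $p^u_{ab}$. On the intervals strictly below $u$, make no substitution. On every other interval $q_z$ and $q_{z'}$ agree, and we make the target agree with them. This either holds already or uses one of the first two rows of Lemma 2(c). The resulting target $p$ satisfies
$$H^2(p,q_z)\le\frac{3\eta_u\Delta}{2hrN}+\frac{\eta_u}{2hrN}\le\frac{2\eta_u\Delta}{hrN}.$$
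By Lemma 2(a), $H^2(q_{z'},q_z)\ge\eta_u\Delta/(18h)$. The triangle inequality gives $H^2(p,q_{z'})\ge\frac12H^2(q_{z'},q_z)-H^2(p,q_z)$, and so
$$H^2(p,q_{z'})-\gamma H^2(p,q_z)\ge\frac{\eta_u\Delta}{h}\Big(\frac1{36}-\frac{2(\gamma+1)}{rN}\Big)\ge\frac{\eta_u}{72h}\ge\epsilon.$$
Thus (2) holds, and the pair is reversed with probability at most $\delta+\xi$. ∎

An order might try to make its mistakes at different scales on the same contests. The next lemma shows that this saves only a constant factor.

**Lemma 4.** *Let $G$ be $(K_0,K_1)$-cyclic. Suppose a random total order on $V^L$ fails each contest with probability at most $\alpha'$ and reverses each robust pair with probability at most $\delta'$. Then*
$$\alpha'\ge\Big(\frac14-K_1\delta'\Big)\min\Big\{\frac L{K_0},\,2\Big\}.$$

*Proof.* We define a random *trial* at each node $u$, consisting of a leaf $Z_u$ and $L-|u|$ rivals. If $u$ is a leaf, then $Z_u=u$ and there are no rivals. Otherwise draw $(a\to b)\sim\pi_0$ and run independent trials at $ua$ and $ub$. Set $Z_u=Z_{ub}$, and add $Z_{ua}$ to the rivals of $Z_{ub}$. The trial at the root is a random contest whose law does not depend on the order.

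Fix an order $\succ$. Let $F(u)$ be the probability that the trial at $u$ fails, meaning that some rival is above $Z_u$. Let $e(u)=\Pr(Z_{ua}\succ Z_{ub})$, where $(a\to b)\sim\pi_1$ and the two trials are independent. Put $K=\max\{K_0,L/2\}$. Define $\psi=0$ at the leaves, and at internal nodes define
$$\psi(u)=\mathbb E_{\pi_0}\psi(ub)+\frac1K\Big(\frac14-K_1e(u)\Big)_+.$$
Then $0\le\psi\le L/(4K)\le1/2$. We prove $F\ge\psi$ by induction from the leaves.

Run independent trials at all children $ua$ of $u$. By the induction hypothesis, and using independent extra randomness for each child, we can choose an event $D_a$ of probability exactly $\psi(ua)$ on which the trial at $ua$ fails. Condition on none of the $D_a$ occurring. By independence and $\psi\le1/2$, for $a\ne b$ the conditional probability of $Z_{ua}\succ Z_{ub}$ is at most
$$4\Pr\big(Z_{ua}\succ Z_{ub},\ D_b^c\big).$$
The leaves $(Z_{ua})_{a\in V}$ induce a total order on $V$. Averaging (5) under the conditional law gives
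$$4K_0\,\mathbb E_{\pi_0}\Pr\big(Z_{ua}\succ Z_{ub},\ D_b^c\big)+4K_1e(u)\ge1.$$
The trial at $u$ fails on $D_b$, and it also fails when $Z_{ua}\succ Z_{ub}$. Hence
$$F(u)\ge\mathbb E_{\pi_0}\Big[\Pr(D_b)+\Pr\big(Z_{ua}\succ Z_{ub},\ D_b^c\big)\Big]\ge\psi(u).$$
This completes the induction.

Now average over the random order. At the root, $\mathbb EF\le\alpha'$. At every internal node, $\mathbb Ee(u)\le\delta'$. The recursion for $\psi$ then gives $\alpha'\ge L(1/4-K_1\delta')/K$. ∎

*Proof of Theorem 2.* Suppose $G$ is $(K_0,K_1)$-cyclic with
$$K_1\delta\le\frac18,\qquad K_0\le\frac L{16\alpha}.\tag{10}$$
If a robust score with $1\le\gamma\le rN/288$ existed at every resolution, then Lemmas 3 and 4, with $\xi\to0$, would give $\alpha\ge\min\{2\alpha,1/4\}$. This is false. Therefore (10) implies $\gamma^*\ge rN/288$.

First let $\delta\le1/960$. Take the largest integer $\ell$ with $40\ell2^\ell\le1/\delta$, so that $\ell\ge3$. Let
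$$r=\Big\lfloor\frac{L}{64\cdot2^\ell\alpha}\Big\rfloor.$$
Since $\alpha\le\delta\le1/(120\cdot2^\ell)$, we have $r\ge1$, and hence $r\ge L/(128\cdot2^\ell\alpha)$. The graph of Lemma 1(b) satisfies (10). The maximality of $\ell$ and the bound $\ell+1\le\log_2(1/\delta)$ give $2^\ell\ge1/(80\,\delta\log_2(1/\delta))$. Thus
$$rN\ge\frac{2^\ell L}{1024\,\alpha}\ge\frac{L}{81920\,\alpha\,\delta\log_2(1/\delta)}.$$

Next let $1/960<\delta\le1/8$, and take $r=\lfloor L/(16\alpha)\rfloor$. If $r\ge1$, the graph of Lemma 1(a) satisfies (10). Since $\gamma^*\ge1$ by definition, we get $\gamma^*\ge\max\{1,r/288\}$ in all cases. This is at least a constant times $L/\alpha$, which suffices in this range of $\delta$.

Since $L\ge M/2$, the theorem follows. ∎

### D. How fine must the resolution be?

The rivals in Lemma 3 lie at very different distances from the target. For $\alpha=\delta=1/8$, the proof uses $\epsilon=M^{-O(M)}$. So at resolution $\epsilon$, classes of size about $\log(1/\epsilon)/\log\log(1/\epsilon)$ already force a slack of that order.

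Many scales are indeed necessary. In the proof of Theorem 1, the likelihood ratios of the rivals have mean at most one. By Jensen's inequality, the probability that some rival exceeds $p_0$ in a given rounded coordinate is therefore at most $(\log M)/C$. With $C=8(J+1)(\log M)/\alpha$, these events contribute at most $\alpha/8$ in total. The remaining term is $Me^{-C/2}$ or $Me^{-m\epsilon/8}$, and each is at most $\alpha/8$.

The rest of that proof is unchanged. It gives slack $O(\log m\,\log M/(\alpha\delta))$ with the same sample size. Hence linear growth in $M$ requires $1/\epsilon$ to be nearly exponential in $M$.

## V. Consequences

The example in [1, Section III] shows that the error probability of maximum likelihood can tend to one at any slack. The same is true of every sequence of scores whose error tends to zero uniformly on correctly specified instances.

**Corollary 1.** *For every $\gamma\ge1$ there is an $\epsilon>0$ such that any score that is $(\gamma,\alpha,\delta)$-robust for two models at resolution $\epsilon$ satisfies $\delta\ge1-\lceil288\gamma\rceil\alpha$.*

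*Proof.* Apply Lemma 3 with $L=1$ to the graph of Lemma 1(a) with $r=\lceil288\gamma\rceil$. Take expectations in (5) and let $\xi\to0$. ∎

Estimators built from pairwise tests have Hellinger risk at most a universal constant times the approximation error, plus a term that vanishes with the sample size [5], [6]. No score has this property.

**Corollary 2.** *For every $A\ge1$ there is an $\epsilon>0$ such that no score, with any sample size, satisfies*
$$\mathbb E\,H^2(p,\hat p)\le A\min\{H^2(p,p_0),H^2(p,p_1)\}+\epsilon\qquad\text{for all }p,p_0,p_1.$$
*Here $\hat p$ is the model with the higher score, and ties are broken by a fair coin.*

*Proof.* Suppose such scores exist for arbitrarily small additive terms. Fix $\delta\le1/8$ and let $\gamma=2A/\delta$. Given a resolution $\epsilon$, take a score whose additive term is $A\epsilon/\gamma$. On any two-model instance (2),
$$\tfrac12\Pr\big(S(p_0)\le S(p_1)\big)\,H^2(p,p_1)\le\mathbb EH^2(p,\hat p)\le\frac A\gamma H^2(p,p_1).$$
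So the score errs with probability at most $\delta$. It follows that $\gamma^*(2,\delta,\delta)\le2A/\delta$, which contradicts Theorem 2 for small $\delta$. ∎

Finally, the symmetric $\chi^2$ distance considered in [1] satisfies $\frac14\chi^2\le H^2\le\frac12\chi^2$. Using it in place of $H^2$ changes $\gamma^*$ by a factor of at most two. So (1) and both corollaries hold for it with different constants.

## VI. Discussion

For each fixed $\delta\le1/8$, the bounds (1) determine the dependence on $M$ and $\alpha$ up to constants, which we have not optimized. As $\delta\to0$, a gap of $\log(1/\delta)$ remains. It comes from the $\ell$ block sizes in Lemma 1(b), and we do not know which bound is sharp.

Our lower bound relies on the score not knowing the competing models. It would be interesting to find how much information about the model class is needed to restore a constant slack factor.
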